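# Sharp Step-Size Bounds for a Viscosity Method for Generalized Equilibrium Problems, Fixed Point Problems and Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the damped viscosity scheme of Liu, Zeng and Huang (2009), which combines an equilibrium step, a projection step and the $S$-mapping of infinitely many nonexpansive mappings in a Hilbert space. Assuming that a common solution exists and that the step sizes vary slowly and stay away from zero, we determine, up to its boundary, the range of step sizes for which the scheme converges strongly for all data. This range is larger than the one given by the composition rules for conically averaged mappings. The proof rests on a descent inequality in which a damping coefficient $\beta$, and $m$ proximal mappings applied after one long step, contribute $\max\{m,1/\beta\}$ instead of $m+1/\beta$. The same inequality gives a sharp weak-convergence theorem for damped compositions of this kind that have a common fixed point.

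## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given $\Phi:C\times C\to\mathbb R$ and $\Psi:C\to H$, the generalized equilibrium problem asks for a point of
$$\Omega=\{u\in C:\Phi(u,v)+\langle\Psi u,v-u\rangle\ge0\ \ \forall v\in C\}.\tag{1.1}$$
The case $\Psi=0$ is the equilibrium problem of [1]. The variational inequality for $A:C\to H$ has the solution set
$$\mathrm{VI}(A,C)=\{u\in C:\langle Au,v-u\rangle\ge0\ \ \forall v\in C\}.\tag{1.2}$$
We call $A$ $\varrho$-inverse-strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\varrho\|Ax-Ay\|^2$ on $C$, where $\varrho>0$. The fixed point set of a mapping $T$ is written $F(T)$.

In 2003, Takahashi and Toyoda [2] combined a projection step for (1.2) with a nonexpansive mapping, and Iiduka and Takahashi [3] later obtained strong convergence. In 2007, viscosity methods for equilibrium problems were given by S. Takahashi and W. Takahashi [4] and, for infinitely many nonexpansive mappings, by Yao et al. [5]. Liu, Zeng and Huang [6] joined these methods in the scheme
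$$\begin{gathered}\Phi(u_n,v)+\langle\Psi x_n,v-u_n\rangle+\frac1{r_n}\langle v-u_n,u_n-x_n\rangle\ge0\quad\forall v\in C,\\ y_n=P_C(u_n-\lambda_nAu_n),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nS_ny_n.\end{gathered}\tag{1.3}$$
Here $f$ is a contraction, $\Psi$ and $A$ are inverse-strongly monotone with constants $\phi$ and $\varrho$, and $S_n$ is the $S$-mapping generated by nonexpansive mappings $T_1,\dots,T_n$ with weights $\pi_1,\dots,\pi_n$. Their convergence theorem requires $\lambda_n\le b<2\varrho$, $r_n\le d<2\phi$ and $\beta:=\liminf\beta_n>0$. The damping term $\beta_nx_n$ serves there to make a lemma of Suzuki [7] applicable, and it has no effect on the bounds for $b$ and $d$.

On the other hand, damping is known to permit longer steps. Put
$$\Sigma=\frac b{2\varrho-b}+\frac d{2\phi-d}+\frac{\pi_1}{1-\pi_1},\tag{1.4}$$
and suppose that one of the first two terms is negative. For constant parameters, the composition rules of Giselsson and Moursi [8] and Bartz et al. [9] show that the damped mapping in (1.3) is averaged when
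$$\Sigma+2+\frac1\beta<0.\tag{1.5}$$
The resolvent of $\Phi$ and the projection $P_C$ each contribute $1$ to this sum. For the variational inequality alone, the same rules give $b<2\varrho(1+\beta)<4\varrho$; see also [10]. Abbas and Attouch [11, Remark 4.3] asked whether the continuous-time analogue of that case converges with no restriction on the step size.

In this paper we ask how long the two steps in (1.3) can actually be. Keeping the other hypotheses of [6], we show that (1.5) can be replaced by
$$\Sigma+1+\frac1\beta<0,$$
so that the projection contributes nothing. If $\Phi(u,v)=\chi(v)-\chi(u)$ and the long step is $r_n$, it can be replaced by
$$\Sigma+\max\Big\{2,\frac1\beta\Big\}<0.$$
In both cases, reversing the strict inequality yields counterexamples in dimension at most three. Neither $A$ nor $\Psi$ is assumed to be a gradient. Both results follow from Lemma 2.5, which treats any number of proximal mappings.

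Our Lyapunov function is related to the regularized gap function of Fukushima [12], which has been used for continuous-time projection dynamics [13]. The device of comparing a convex function at consecutive iterates comes from Zames–Falb multipliers [14, 15]. Convexity has also been exploited for Douglas–Rachford splitting with extended parameters [16], and complex scalars are a standard test for composition rules [17]. To our knowledge, Lemma 2.5 and the sharp ranges derived from it are new.

## 2. Preliminaries

We impose the usual conditions on $\Phi$:

- (a1) $\Phi(u,u)=0$;
- (a2) $\Phi(u,v)+\Phi(v,u)\le0$;
- (a3) $\limsup_{t\downarrow0}\Phi(tw+(1-t)u,v)\le\Phi(u,v)$;
- (a4) $\Phi(u,\cdot)$ is convex and lower semicontinuous.

We call $\Phi$ *potential* if $\Phi(u,v)=\chi(v)-\chi(u)$ for a convex lower semicontinuous $\chi:C\to\mathbb R$.

**Lemma 2.1** (see [1, 18]). *Under (a1)–(a4), for each $r>0$ and $x\in H$ there is exactly one $u=J_rx\in C$ such that*
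$$\Phi(u,v)+\frac1r\langle v-u,u-x\rangle\ge0\quad\forall v\in C.$$
*The mapping $J_r$ is firmly nonexpansive.*

If $u=J_rx$, then $u=J_s(u+\frac sr(x-u))$ by the definition. Hence
$$\|J_sx-J_rx\|\le|1-s/r|\,\|x-J_rx\|.\tag{2.1}$$
Moreover, $\Omega=F(J_r(I-r\Psi))$ and $\mathrm{VI}(A,C)=F(P_C(I-\lambda A))$ for all $r,\lambda>0$.

Let $T_1,T_2,\dots$ be nonexpansive self-mappings of $C$, and let $0<\pi_n\le\sigma<1$. Define
$$U_{n,n+1}=I,\qquad U_{n,k}=\pi_kT_kU_{n,k+1}+(1-\pi_k)I\quad(1\le k\le n),\qquad S_n=U_{n,1}.\tag{2.2}$$

**Lemma 2.2** (see [19]). *If $\bigcap_nF(T_n)\ne\emptyset$, then $S_n$ converges pointwise to a nonexpansive mapping $S$, and $F(S)=\bigcap_nF(T_n)$.*

The convergence is uniform on bounded sets, because $\|S_{n+1}x-S_nx\|\le2\sigma^{n+1}\|x-p\|$ for every common fixed point $p$.

**Lemma 2.3** (see [20]). *Let $v_n\ge0$ and $v_{n+1}\le(1-a_n)v_n+a_n\eta_n$, where $a_n\in[0,1]$, $\sum a_n=\infty$ and $\limsup\eta_n\le0$. Then $v_n\to0$.*

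We also use Opial's lemma and Browder's demiclosedness principle [21]. The latter says that if $G:C\to H$ is nonexpansive, $x_n\rightharpoonup z$ and $x_n-Gx_n\to0$, then $Gz=z$.

For $\kappa>-1$, we say that $G$ is of *type* $\kappa$ if
$$\|Gx-Gy\|^2\le\|x-y\|^2-\kappa\|(I-G)x-(I-G)y\|^2\tag{2.3}$$
on its domain. Equivalently, $I-(1+\kappa)(I-G)$ is nonexpansive. Thus $G$ is Lipschitz, with a constant depending only on $\kappa$. Firmly nonexpansive mappings are of type $1$, and $S_n$ is of type $(1-\pi_1)/\pi_1$. The mapping $I-\lambda A$ is of type $2\varrho/\lambda-1$ exactly when $A$ is $\varrho$-inverse-strongly monotone.

Let $g:H\to[0,\infty]$ be convex and lower semicontinuous with $g(0)=0$, and put
$$E_g(u)=\min_y\{2g(y)+\|u-y\|^2\}.$$
The minimizer is $y=\operatorname{prox}_gu$, and $e=u-y$ belongs to $\partial g(y)$. Therefore
$$0\le g(y)\le\langle y,e\rangle,\qquad E_g(u)=2g(y)+\|e\|^2\le\|u\|^2.\tag{2.4}$$
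If $e'$ corresponds to a second point $u'$, the subgradient inequality and monotonicity give
$$\begin{gathered}E_g(u')-E_g(u)\ge2\langle e,u'-u\rangle+\|e'-e\|^2,\\ \|e'-e\|^2\le\langle u'-u,e'-e\rangle\le\|u'-u\|^2.\end{gathered}\tag{2.5}$$
By Minkowski's inequality, $E_g^{1/2}$ is $1$-Lipschitz. Since $g\ge0$, the function $E_{\tau g}$ lies between $E_g$ and $\tau E_g$, so
$$|E_{\tau g}^{1/2}-E_g^{1/2}|\le|\tau-1|\,E_g^{1/2}\qquad(\tau>0).\tag{2.6}$$

**Lemma 2.4.** *Let $\kappa_1,\dots,\kappa_K$ be real numbers, $K\ge2$, with $\kappa_\ell<0$ and $\kappa_i>0$ for $i\ne\ell$. Put $s=\sum_i1/\kappa_i$.*

1. *If $s<0$, there is $c>0$, depending only on the $\kappa_i$, such that $\sum\kappa_i\|w_i\|^2\ge c\sum\|w_i\|^2$ whenever $w_i\in H$ and $\sum w_i=0$.*
2. *If $s>0$, there are $\mu_i\in\mathbb C$ with $\prod\mu_i=1$ and $|\mu_i|^2+\kappa_i|1-\mu_i|^2<1$ for every $i$.*

*Proof.* Let $s'=\sum_{i\ne\ell}1/\kappa_i$.

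(1) The Cauchy–Schwarz inequality gives $\|w_\ell\|^2\le s'\sum_{i\ne\ell}\kappa_i\|w_i\|^2$. Since $|\kappa_\ell|s'<1$, the claim follows.

(2) Put $\tau_\ell=-s'$ and $\tau_i=1/\kappa_i$ for $i\ne\ell$. Then $\sum\tau_i=0$ and $\sum\kappa_i\tau_i^2=s'\kappa_\ell s<0$. Write the latter sum as $-K\zeta$ and set
$$\mu_i=\exp\Big(\sqrt{-1}\,\varepsilon\tau_i-\frac{\varepsilon^2}2(\kappa_i\tau_i^2+\zeta)\Big).$$
The product is $1$, and $|\mu_i|^2+\kappa_i|1-\mu_i|^2=1-\zeta\varepsilon^2+O(\varepsilon^3)$. It suffices to take $\varepsilon>0$ small. ∎

The next lemma is the main tool of the paper.

**Lemma 2.5.** *Let $0\in C$. Let $G_1,\dots,G_K$ be mappings of types $\kappa_1,\dots,\kappa_K$ that fix $0$ and whose composition $G_K\cdots G_1$ maps $C$ into $C$. Assume that $\kappa_\ell<0$ and $\kappa_i>0$ for $i\ne\ell$. Let $\mathcal P\subset\{\ell+1,\dots,K\}$ have $m\ge1$ elements. For $j\in\mathcal P$, assume that $\kappa_j=1$ and $G_j=\operatorname{prox}_{g_j}$ with $g_j\ge0=g_j(0)$. Let $\beta\in(0,1)$ satisfy*
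$$\sum_{i\notin\mathcal P}\frac1{\kappa_i}+\max\Big\{m,\frac1\beta\Big\}<0.\tag{2.7}$$
*For $x\in C$ put $p_0=x$, $p_i=G_ip_{i-1}$, $e_i=p_{i-1}-p_i$, $E_j=E_{g_j}(p_{j-1})$, and*
$$\mathcal E(x)=\sum_{i=1}^K\|e_i\|^2+\sum_{j\in\mathcal P}E_j.$$
*Then there are $c,h>0$ and real numbers $c_i$, depending only on the $\kappa_i$, $\mathcal P$ and $\beta$, with $c_i=0$ for $i\ge\max\mathcal P$, such that*
$$V(x)=\|x\|^2-\sum_{i=1}^Kc_i\|e_i\|^2-h\sum_{j\in\mathcal P}E_j\tag{2.8}$$
*is nonnegative on $C$ and*
$$V\big((1-t)x+tp_K\big)\le V(x)-ct\,\mathcal E(x)\qquad(0<t\le1-\beta).\tag{2.9}$$

*Proof.* As $h\uparrow\min\{\beta,1/m\}$, the number $m+(1-mh)/\beta$ tends to $\max\{m,1/\beta\}$. We can therefore fix $0<h<\min\{\beta,1/m\}$ and $\varepsilon>0$ so that the numbers
$$\kappa_0'=\frac\beta{1-mh},\qquad\kappa_i'=\kappa_i-\varepsilon\ \ (i\notin\mathcal P),\qquad\kappa_j'=1\ \ (j\in\mathcal P)$$
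are positive except for $\kappa_\ell'$ and satisfy $\sum_{i=0}^K1/\kappa_i'<0$. Define the weights
$$\omega_i=1\quad(i\le\ell),\qquad\omega_i=h\cdot\#\{j\in\mathcal P:j>i\}\quad(i>\ell).$$

Fix $x$ and $t$. For any quantity $\xi$ computed from $x$, let $\Delta\xi$ be its value at $(1-t)x+tp_K$ minus its value at $x$. For a vector $\xi$ and $\omega\in[0,1]$, put
$$[\xi]_\omega=\xi+\frac\omega t\Delta\xi,\qquad\Pi_\omega(\xi)=t\|\xi\|^2+\omega\Delta(\|\xi\|^2)+\omega\frac{1-t}t\|\Delta\xi\|^2.$$
Expanding the squares gives
$$\Pi_\omega(\xi)=t\|[\xi]_\omega\|^2+\frac{\omega(1-\omega)}t\|\Delta\xi\|^2.\tag{2.10}$$
Since $\Delta p_0=t(p_K-p_0)$, we have
$$[p_0]_1=[p_K]_0,\qquad\Pi_1(p_0)=\Pi_0(p_K).\tag{2.11}$$
We now pass from $p_0$ to $p_K$, lowering the weight from $1$ to $0$ on the way. There are three kinds of steps.

*(i) A factor $i\notin\mathcal P$.* The weight stays equal to $\omega=\omega_i$. Put
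$$w_i=[p_{i-1}]_\omega-[p_i]_\omega=[e_i]_\omega,\qquad Q_i=\|p_{i-1}\|^2-\|p_i\|^2-\kappa_i'\|e_i\|^2.$$
By (2.3), $Q_i\ge\varepsilon\|e_i\|^2$ and $\|\Delta p_{i-1}\|^2-\|\Delta p_i\|^2\ge\kappa_i'\|\Delta e_i\|^2$. Hence
$$\begin{aligned}\Pi_\omega(p_{i-1})-\Pi_\omega(p_i)&\ge\kappa_i'\Pi_\omega(e_i)+tQ_i+\omega\Delta Q_i\\&\ge t\kappa_i'\|w_i\|^2+tQ_i+\Delta(\omega Q_i).\end{aligned}\tag{2.12}$$
The second inequality follows from (2.10), because either $\kappa_i'>0$ or $\omega=1$.

*(ii) At the point $p_\ell$, the weight drops from $1$ to $mh$.* Put
$$w_0=[p_\ell]_1-[p_\ell]_{mh}=\frac{1-mh}t\Delta p_\ell.$$
Since $1-t\ge\beta$,
$$\Pi_1(p_\ell)-\Pi_{mh}(p_\ell)\ge t\kappa_0'\|w_0\|^2+\Delta\big((1-mh)\|p_\ell\|^2\big).\tag{2.13}$$

*(iii) A factor $j\in\mathcal P$.* The weight drops from $\omega+h$ to $\omega=\omega_j$. Write $U=\Delta p_{j-1}$ and $D=\Delta e_j$, so that $\Delta p_j=U-D$. Put
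$$w_j=[p_{j-1}]_{\omega+h}-[p_j]_\omega=e_j+\frac{hU+\omega D}t,\qquad Q_j=2\langle p_j,e_j\rangle.$$
Here $Q_j=\|p_{j-1}\|^2-\|p_j\|^2-\|e_j\|^2\ge0$. We claim that
$$\Pi_{\omega+h}(p_{j-1})-\Pi_\omega(p_j)\ge t\|w_j\|^2+tQ_j+\Delta\big(\omega Q_j+h(\|p_{j-1}\|^2-E_j)\big).\tag{2.14}$$
The left side equals
$$t(Q_j+\|e_j\|^2)+\omega\Delta(Q_j+\|e_j\|^2)+h\Delta(\|p_{j-1}\|^2)+\frac{1-t}t\Big(h\|U\|^2+2\omega\langle U,D\rangle-\omega\|D\|^2\Big).$$
By (2.5) and the identity $2\langle e_j,D\rangle=\Delta(\|e_j\|^2)-\|D\|^2$,
$$t\|w_j\|^2\le t\|e_j\|^2+h\Delta E_j+\omega\Delta(\|e_j\|^2)-(h+\omega)\|D\|^2+\frac1t\|hU+\omega D\|^2.$$
Thus $t$ times the difference of the two sides of (2.14) is at least
$$(1-t-h)\big(h\|U\|^2+2\omega\langle U,D\rangle\big)+\big(t(h+\omega)-(1-t)\omega-\omega^2\big)\|D\|^2.$$
We have $1-t-h\ge0$, and $\|U\|^2\ge\langle U,D\rangle\ge\|D\|^2$ by (2.5). The last expression is therefore at least $(h+\omega)(1-h-\omega)\|D\|^2\ge0$. This proves (2.14).

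Now define
$$V=\sum_{i=1}^K\omega_iQ_i+(1-mh)\|p_\ell\|^2+h\sum_{j\in\mathcal P}\big(\|p_{j-1}\|^2-E_j\big).$$
Every term is nonnegative, by (2.4) and the above. The terms $\|p_i\|^2$ telescope, which gives (2.8) with $c_i=\omega_i\kappa_i'$.

Add (2.12)–(2.14). By (2.11), the left sides sum to zero and $\sum_{i=0}^Kw_i=0$. Lemma 2.4(1) then gives $c_*>0$ such that
$$0\ge\Delta V+tc_*\sum_{i=0}^K\|w_i\|^2+t\sum_{i=1}^KQ_i.\tag{2.15}$$

It remains to bound $\mathcal E(x)$ by these sums. For $i\notin\mathcal P$ we have $\varepsilon\|e_i\|^2\le Q_i$. The factors after $G_\ell$ are nonexpansive, so in (iii) we have $\|D\|\le\|U\|\le\|\Delta p_\ell\|$. Together with (2.4), this gives
$$\|e_j\|\le\|w_j\|+\frac{\|w_0\|}{1-mh},\qquad E_j\le Q_j+\|e_j\|^2\qquad(j\in\mathcal P).$$
Hence (2.15) implies (2.9). ∎

## 3. Main Results

We first prove strong convergence of (1.3) with one long step, and then show that the bounds obtained are sharp. The number $\Sigma$ is defined by (1.4).

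**Theorem 3.1.** *Let $\Phi$ satisfy (a1)–(a4). Let $\Psi,A:C\to H$ be inverse-strongly monotone with constants $\phi$ and $\varrho$, and let $f:C\to C$ be a contraction with constant $\alpha\in[0,1)$. Let $S_n$ be given by (2.2), and assume that*
$$\Gamma:=\bigcap_{n=1}^\infty F(T_n)\cap\Omega\cap\mathrm{VI}(A,C)\ne\emptyset.$$
*Let $\{x_n\}$, $\{u_n\}$, $\{y_n\}$ be generated by (1.3) from $x_1\in C$, where $\alpha_n,\beta_n,\gamma_n\in[0,1]$, $\lambda_n\in(0,b]$, $r_n\in(0,d]$ and*

- *(i) $\alpha_n+\beta_n+\gamma_n=1$;*
- *(ii) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
- *(iii) $0<\beta:=\liminf\beta_n\le\limsup\beta_n<1$;*
- *(iv) $\liminf\lambda_n>0$ and $\lambda_{n+1}-\lambda_n\to0$;*
- *(v) $\liminf r_n>0$ and $r_{n+1}-r_n\to0$.*

*Suppose that one of the following holds:*

- *(A) $(b-2\varrho)(d-2\phi)<0$ and $\Sigma+1+1/\beta<0$;*
- *(B) $\Phi$ is potential, $b<2\varrho$, $d>2\phi$ and $\Sigma+\max\{2,1/\beta\}<0$.*

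*Then the three sequences converge strongly to the unique point $z_0$ with $z_0=P_\Gamma f(z_0)$.*

*Proof.* The set $\Gamma$ is closed and convex, being an intersection of fixed point sets of nonexpansive mappings. So $z_0$ exists and is unique. After a translation we may assume $z_0=0$, and then
$$\langle f(0),z\rangle\le0\quad\forall z\in\Gamma.\tag{3.1}$$
The inequalities in (A) and (B) are strict, so we may decrease $\beta$ slightly and assume $\beta_n\ge\beta$ for large $n$. Below, $n$ is large, and $M$ denotes positive constants independent of $n$.

*Step 1: factorization.* For $r,\lambda>0$ define
$$\begin{aligned}G_1^rx&=x-r(\Psi x-\Psi0),&G_2^rx&=J_r(x-r\Psi0),\\G_3^\lambda x&=x-\lambda(Ax-A0),&G_4^\lambda x&=P_C(x-\lambda A0).\end{aligned}$$
Write $G_{i,n}$ for these mappings when $r=r_n$ and $\lambda=\lambda_n$, and put $G_{5,n}=S_n$. All five fix $0$, and
$$u_n=G_{2,n}G_{1,n}x_n,\qquad y_n=G_{4,n}G_{3,n}u_n.$$
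For every $n$ they are of types
$$\kappa_1=\frac{2\phi}d-1,\quad\kappa_2=1,\quad\kappa_3=\frac{2\varrho}b-1,\quad\kappa_4=1,\quad\kappa_5=\frac{1-\pi_1}{\pi_1}.\tag{3.2}$$
Note that $\Sigma=1/\kappa_1+1/\kappa_3+1/\kappa_5$.

Let $\iota_C$ be the indicator function of $C$. Then $G_4^\lambda=\operatorname{prox}_{\lambda g}$ with $g=\iota_C+\langle A0,\cdot\rangle$, and $g\ge0$ because $0\in\mathrm{VI}(A,C)$. In case (B) we also have $G_2^r=\operatorname{prox}_{r\tilde g}$ with $\tilde g=\iota_C+\chi-\chi(0)+\langle\Psi0,\cdot\rangle$, and $\tilde g\ge0$ because $0\in\Omega$.

Thus Lemma 2.5 applies, with $\mathcal P=\{4\}$ in case (A) and $\mathcal P=\{2,4\}$ in case (B). Its constants do not depend on $n$. Let $V_n$ be the resulting function. Put $v_n=V_n(x_n)\ge0$, and let $\mathcal E_n$ be the value of $\mathcal E$ at $x_n$ for the $n$th factorization.

Set $t_n=\gamma_n/(1-\alpha_n)$ and $\bar x_n=(1-t_n)x_n+t_nS_ny_n$. Then $t_n\le1-\beta$, $\liminf t_n>0$, and
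$$x_{n+1}=\bar x_n+\alpha_n(f(x_n)-\bar x_n).$$
For some $a>0$, (2.8) and (2.9) give
$$V_n(\bar x_n)\le v_n-4a\,\mathcal E_n,\qquad\big|v_n-\|x_n\|^2\big|\le M\mathcal E_n,\qquad\|\bar x_n-x_n\|\le M\mathcal E_n^{1/2}.\tag{3.3}$$

*Step 2: the change of parameters and the viscosity term.* For $i\le4$ we have
$$\|G_i^sx-G_i^rx\|\le|1-s/r|\,\|x-G_i^rx\|.\tag{3.4}$$
For $i=1,3$ this is an equality. For $i=2,4$ it is (2.1), applied to the bifunctions $\Phi(u,v)+\langle\Psi0,v-u\rangle$ and $\langle A0,v-u\rangle$.

Let $R_n(x)$ be the Euclidean vector with entries $\|e_i\|$ $(i\le4)$ and $E_j^{1/2}$ $(j\in\mathcal P)$, computed from $x$ with the $n$th factorization. Since $c_5=0$, we have $V_n(x)=\|x\|^2-q(R_n(x))$ for a quadratic form $q$ independent of $n$. Put
$$\varepsilon_n=|1-r_{n+1}/r_n|+|1-\lambda_{n+1}/\lambda_n|,$$
which tends to $0$ by (iv) and (v). We claim that
$$|R_n(x)-R_n(x')|\le M\|x-x'\|,\qquad|R_{n+1}(x)-R_n(x)|\le M\varepsilon_n|R_n(x)|.\tag{3.5}$$
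The first estimate holds because the factors and the functions $E_g^{1/2}$ are uniformly Lipschitz. For the second, let $p_i$ and $p_i'$ be the points obtained from $x$ with the $n$th and $(n+1)$st factorizations. By (3.4),
$$\|p_i'-p_i\|\le M\|p_{i-1}'-p_{i-1}\|+\varepsilon_n\|e_i\|.$$
Induction on $i$ and (2.6) give the claim.

Put $\zeta_n=\alpha_n(1+\|x_n\|)+(\alpha_n+\varepsilon_n)\mathcal E_n^{1/2}$. By (3.3) and (3.5),
$$\|x_{n+1}-\bar x_n\|\le M\zeta_n,\qquad|R_n(\bar x_n)|\le M\mathcal E_n^{1/2},\qquad|R_{n+1}(x_{n+1})-R_n(\bar x_n)|\le M\zeta_n.$$
It follows that
$$\big|q(R_{n+1}(x_{n+1}))-q(R_n(\bar x_n))\big|\le M\zeta_n(\mathcal E_n^{1/2}+\zeta_n).$$
Similarly,
$$\begin{aligned}\|x_{n+1}\|^2-\|\bar x_n\|^2&=2\alpha_n\langle f(x_n)-\bar x_n,\bar x_n\rangle+\|x_{n+1}-\bar x_n\|^2\\&\le2\alpha_n\langle f(x_n)-x_n,x_n\rangle+M\zeta_n(\mathcal E_n^{1/2}+\zeta_n).\end{aligned}$$
Since $\alpha_n+\varepsilon_n\to0$, Young's inequality bounds the sum of the two error terms by $2a\mathcal E_n+M\alpha_n^2(1+\|x_n\|^2)$. With $\delta=(1-\alpha)/2$, the contraction property gives
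$$2\langle f(x_n)-x_n,x_n\rangle\le2\langle f(0),x_n\rangle-4\delta\|x_n\|^2.$$
For large $n$ we have $M\alpha_n^2\|x_n\|^2\le\delta\alpha_n\|x_n\|^2$ and, by (3.3), $\delta\alpha_n\|x_n\|^2\ge\delta\alpha_nv_n-a\mathcal E_n$. Combining these estimates with (3.3), we obtain
$$v_{n+1}\le(1-\delta\alpha_n)v_n-a\mathcal E_n+\alpha_n\big(2\langle f(0),x_n\rangle-2\delta\|x_n\|^2+M\alpha_n\big).\tag{3.6}$$

*Step 3: boundedness.* The last bracket in (3.6) is at most a constant $M_1>0$. Hence $v_{n+1}\le\max\{v_n,M_1/\delta\}$, and $\{v_n\}$ is bounded. Since $v_{n+1}\ge0$, we also have
$$a\mathcal E_n\le v_n+M_1\alpha_n.\tag{3.7}$$
So $\{\mathcal E_n\}$ is bounded, and by (3.3) so is $\{x_n\}$.

*Step 4: cluster points.* Suppose that $\mathcal E_n\to0$ and $x_n\rightharpoonup z$ along a subsequence. The factors are uniformly Lipschitz, so $x_n-G_{i,n}x_n\to0$ along it for each $i$. By (3.4), (iv) and (v), the same holds with $G_{i,n}$ replaced by the nonexpansive mappings $G_1^\phi,G_2^\phi,G_3^\varrho,G_4^\varrho$. It also holds for $S$, since $S_n\to S$ uniformly on bounded sets.

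By demiclosedness, all five mappings fix $z$. Thus
$$z=J_\phi(z-\phi\Psi z)=P_C(z-\varrho Az)=Sz,$$
and $z\in\Gamma$ by Lemma 2.2.

*Step 5: convergence.* With $M$ as in (3.6), put
$$\eta_n=2\langle f(0),x_n\rangle+M\alpha_n-\frac{a\mathcal E_n}{\alpha_n+1/n}.$$
Then $v_{n+1}\le(1-\delta\alpha_n)v_n+\alpha_n\eta_n$. Suppose that $\eta_n\ge\eta>0$ along a subsequence. By boundedness, $\mathcal E_n\to0$ along it. Passing to a weakly convergent subsequence and using Step 4 and (3.1), we get $\eta\le0$, a contradiction.

Hence $\limsup\eta_n\le0$, and Lemma 2.3 gives $v_n\to0$. By (3.7), $\mathcal E_n\to0$, and by (3.3), $x_n\to0$. Finally, $\|u_n-x_n\|+\|y_n-x_n\|\le M\mathcal E_n^{1/2}\to0$. ∎

**Theorem 3.2.** *Let $\phi,\varrho,b,d>0$ and $\beta,\pi_1\in(0,1)$ satisfy one of the following:*

1. *$b\ge2\varrho$ and $d\ge2\phi$;*
2. *$(b-2\varrho)(d-2\phi)<0$ and $\Sigma+1+1/\beta>0$;*
3. *$b<2\varrho$, $d>2\phi$ and $\Sigma+\max\{2,1/\beta\}>0$.*

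*Then there are data with $\dim H\le3$, $\lambda_n=b$ and $r_n=d$ that satisfy all hypotheses of Theorem 3.1 other than (A) and (B), and for which $\{x_n\}$ does not converge to a point of $\Gamma$. In cases 1 and 3, $\Phi$ can be chosen potential.*

*Proof.* In all cases take
$$\alpha_n=\frac1{n+1},\qquad\beta_n=(1-\alpha_n)\beta,\qquad\gamma_n=(1-\alpha_n)(1-\beta),$$
and $T_n=I$, $\pi_n=\pi_1$ for $n\ge2$. Then $S_n=\pi_1T_1+(1-\pi_1)I$. Let the $\kappa_i$ be as in (3.2).

*Case 1.* Take $H=C=\mathbb R$, $\Phi=0$, $T_1=I$, $\Psi=(2/d)I$, $A=(2/b)I$, $f\equiv1$ and $x_1=1$. Then $\Gamma=\{0\}$, while $x_n=1$ for all $n$.

*Case 2.* Apply Lemma 2.4(2) to $\kappa_1,\kappa_2,\kappa_3,\kappa_5,\beta$, and call the resulting numbers $\mu_1,\mu_2,\mu_3,\mu_5,\nu$. None of them equals $0$ or $1$. On $H=C=\mathbb C$, regarded as $\mathbb R^2$, define the multiplication operators
$$\Psi=\frac{1-\mu_1}d,\qquad B=\frac{1/\mu_2-1}d,\qquad A=\frac{1-\mu_3}b,\qquad T_1=1-\frac{1-\mu_5}{\pi_1}.$$
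Multiplication by $\mu_i$ is of type $\kappa_i$. Hence $\Psi$ and $A$ have the required constants, $B$ is monotone, and $T_1$ is nonexpansive.

Take $\Phi(u,v)=\langle Bu,v-u\rangle$, $f\equiv0$ and $x_1=1$. Then $\Gamma=\{0\}$, $J_d=\mu_2$ and $S_ny_n=x_n/\nu$. So $x_n=\mu^{n-1}/n$, where $\mu=\beta+(1-\beta)/\nu$. Since
$$|\mu|^2=\beta+(1-\beta)\frac{1-\beta|1-\nu|^2}{|\nu|^2}>1,$$
we have $|x_n|\to\infty$.

*Case 3.* If $\Sigma+1/\beta>0$, repeat Case 2 without $\kappa_2$ and with $\Phi=0$. Otherwise $\Sigma+2>0$, and we construct a stationary point of the scheme outside $\Gamma$.

Apply Lemma 2.4(2) to $\kappa_1,\dots,\kappa_5$. Put $\xi_0=1$ and $\xi_i=\mu_1\cdots\mu_i$, so that $\xi_5=1$. Put
$$\xi'=\xi_4+\frac{1-\xi_4}{\pi_1},\qquad\theta(\xi)=\max\{0,\langle\xi_3-\xi_4,\xi-\xi_4\rangle\}.$$
The inequalities for $\mu_5$ and $\mu_4$ give $|\xi'|<|\xi_4|$ and $\theta(0)=0$. For $N>0$ let
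$$H=\mathbb C\times\mathbb R,\qquad C=\{(\xi,\tau):N\tau\ge\theta(\xi)\},$$
and define
$$\begin{gathered}p_i=(\xi_i,0)\ \ (i=1,3,4),\qquad p_2=(\xi_2,\theta(\xi_2)/N),\\p'=(\xi',\theta(\xi')/N),\qquad p_0=(1-\pi_1)p_4+\pi_1p'.\end{gathered}$$
The points $0,p_0,p_2,p_4,p'$ lie in $C$. For large $N$ the strict planar inequalities persist:
$$\|p'\|<\|p_4\|,\qquad\|p_i\|^2+\kappa_i\|p_{i-1}-p_i\|^2<\|p_{i-1}\|^2\quad(i=1,2,3).$$

Whenever $\|w'\|<\|w\|$, a linear nonexpansive mapping of rank at most one sends $w$ to $w'$. Hence there is a linear nonexpansive $L$ with $Lp_4=p'$. By the equivalent form of (2.3), for $i=1,3$ there is also a linear $G_i$ of type $\kappa_i$ with $G_ip_{i-1}=p_i$. Define
$$\begin{gathered}\Psi=\frac{I-G_1}d,\qquad Ax=\frac{x-G_3x+(0,N)}b,\qquad T_1=P_CL,\\\chi(v)=\frac1d\max\{0,\langle p_1-p_2,v-p_2\rangle\},\qquad\Phi(u,v)=\chi(v)-\chi(u).\end{gathered}$$
Then $0\in\Gamma$, because $\chi\ge0=\chi(0)$, $\Psi0=0$, $\langle A0,\cdot\rangle\ge0$ on $C$, and $T_10=0$.

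Take $f\equiv p_0$ and $x_1=p_0$. Since $p_1-p_2\in\partial(d\chi)(p_2)$, we get $u_1=p_2$. The vector $(\xi_3-\xi_4,-N)$ is normal to $C$ at $p_4$, so
$$y_1=P_C\big(p_3-(0,N)\big)=p_4,\qquad S_1y_1=p_0.$$
Thus $x_n=p_0$ for all $n$. If $p_0$ belonged to $\Gamma$, we would have $y_1=p_0$. This is impossible, since $\xi_4\ne1$. ∎

For fixed mappings, the same argument covers any number of proximal factors.

**Theorem 3.3.** *Let $G_1,\dots,G_K:H\to H$ be of types $\kappa_1,\dots,\kappa_K$ and have a common fixed point, where $\kappa_\ell<0$ and $\kappa_i>0$ for $i\ne\ell$. Let $\mathcal P\subset\{\ell+1,\dots,K\}$ have $m\ge1$ elements. For $j\in\mathcal P$, let $G_j$ be the proximal mapping of a proper convex lower semicontinuous function, with $\kappa_j=1$. Let $\beta_n\in[0,1]$ satisfy (iii), and let*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)G_K\cdots G_1x_n.$$
*If (2.7) holds, then $\{x_n\}$ converges weakly to a common fixed point. If the left side of (2.7) is positive, this conclusion fails for some such mappings on $\mathbb R^2$, with $\beta_n=\beta$.*

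*Proof.* Assume (2.7), and decrease $\beta$ slightly as before. Let $p$ be a common fixed point. It minimizes the convex functions involved, so Lemma 2.5 applies after we translate $p$ to $0$ and subtract the minimum values. By (2.9), $V(x_n)$ converges and $\mathcal E(x_n)\to0$. By (2.8), $\lim\|x_n-p\|$ exists.

Moreover, $x_n-G_ix_n\to0$ for each $i$. Demiclosedness, applied to $I-(1+\kappa_i)(I-G_i)$, shows that every weak cluster point is a common fixed point. Opial's lemma gives weak convergence.

For the converse, put $s=\sum_{i\notin\mathcal P}1/\kappa_i$. If $s+1/\beta>0$, take $G_j=I$ for $j\in\mathcal P$. Apply Lemma 2.4(2) to the other $\kappa_i$ together with $\beta$, and let $G_i$ be multiplication by $\mu_i$. The iterates from $x_1=1$ are unbounded, as in Case 2 above.

If $s+m>0$, apply Lemma 2.4(2) to all the $\kappa_i$, and put $\xi_0=1$, $\xi_i=\mu_1\cdots\mu_i$. For $i\notin\mathcal P$, let $G_i$ be multiplication by $\mu_i$. For $j\in\mathcal P$, let $G_j$ be the projection onto the half-plane
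$$\{\xi:\langle\xi_{j-1}-\xi_j,\xi-\xi_j\rangle\le0\},$$
which contains $0$. The only common fixed point is $0$, but $G_K\cdots G_1$ fixes $1$. ∎

We record two special cases.

**Corollary 3.4.** *Let $A:C\to H$ be $\varrho$-inverse-strongly monotone with $\mathrm{VI}(A,C)\ne\emptyset$, and let $f:C\to C$ be a contraction. Let $x_1\in C$ and*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nP_C(x_n-\lambda_nAx_n),$$
*where $\alpha_n,\beta_n,\gamma_n\in[0,1]$ and $\lambda_n\in(0,b]$ satisfy (i)–(iv). If $(1-\beta)b<2\varrho$, then $\{x_n\}$ converges strongly to the point $z_0=P_{\mathrm{VI}(A,C)}f(z_0)$. The constant $2$ cannot be increased.*

*Proof.* Enlarging $b$ if necessary, we may assume $2\varrho<b<2\varrho/(1-\beta)$. This means that $\kappa_3<0$ and $1/\kappa_3+1/\beta<0$. Take $\Phi=0$, $\Psi=0$, $T_n=I$ and $r_n=1$ in the proof of Theorem 3.1. Factors $1$, $2$ and $5$ are then the identity on $C$, so $\kappa_1,\kappa_2,\kappa_5$ may be chosen arbitrarily large. Hence (2.7) holds with $\mathcal P=\{4\}$, and the proof applies.

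If $(1-\beta)b>2\varrho$, take $H=C=\mathbb R$, $A=I/\varrho$, $f\equiv0$, $\lambda_n=b$, $x_1=1$ and the coefficients used in Theorem 3.2. Then $x_n=(1-(1-\beta)b/\varrho)^{n-1}/n$, which is unbounded. ∎

**Corollary 3.5.** *Let $A:H\to H$ be $\varrho$-inverse-strongly monotone, and let $C_1,\dots,C_m$ be closed convex sets whose intersection contains a zero of $A$. Let $\beta_n\in[0,1]$ satisfy (iii), and let $\lambda>0$ satisfy*
$$\lambda\max\Big\{1-\beta,\ 1-\frac1m\Big\}<2\varrho.$$
*Then the sequence*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_{C_m}\cdots P_{C_1}(x_n-\lambda Ax_n)$$
*converges weakly to a zero of $A$ in $\bigcap_jC_j$. The constant $2$ cannot be increased.*

*Proof.* For $\lambda>2\varrho$, apply both parts of Theorem 3.3 with $G_1=I-\lambda A$ and $\kappa_1=2\varrho/\lambda-1$. The stated condition is exactly (2.7). For $\lambda\le2\varrho$, the mapping $G_1$ is nonexpansive, so $\kappa_1$ may be any negative number close to $0$. ∎

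**Remark 3.6.** These results go beyond earlier work in the following respects.

1. Theorem 3.1 contains [6, Theorem 3.1]. Indeed, if $b\le2\varrho$ and $d<2\phi$, then (A) holds once $b$ is replaced by a number slightly larger than $2\varrho$. The case $b<2\varrho$, $d\le2\phi$ is symmetric. Together with Theorem 3.2, this decides convergence for the class of all bifunctions satisfying (a1)–(a4), for every $(b,d,\beta,\pi_1)$ off the surface $\Sigma+1+1/\beta=0$.
2. In Theorem 3.3, the composition rules of [8, 9] would require $m+1/\beta$ in place of $\max\{m,1/\beta\}$.
3. Corollary 3.4 replaces the bound $2\varrho(1+\beta)$ by $2\varrho/(1-\beta)$. Every step size is therefore admissible under sufficient damping, which is a discrete counterpart of the property asked about in [11]. For $\beta=0.9$, the bound rises from $3.8\varrho$ to $20\varrho$.

We have not decided the cases of equality in (A), (B) and (2.7). When $\Phi$ is potential and the long step is $\lambda_n$, condition (A) is sufficient, but we do not claim that it is sharp for that smaller class.

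## References

[1] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[2] W. Takahashi and M. Toyoda, "Weak convergence theorems for nonexpansive mappings and monotone mappings," *Journal of Optimization Theory and Applications*, vol. 118, pp. 417–428, 2003.

[3] H. Iiduka and W. Takahashi, "Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings," *Nonlinear Analysis*, vol. 61, pp. 341–350, 2005.

[4] S. Takahashi and W. Takahashi, "Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 331, pp. 506–515, 2007.

[5] Y. Yao, Y.-C. Liou, and J.-C. Yao, "Convergence theorem for equilibrium problems and fixed point problems of infinite family of nonexpansive mappings," *Fixed Point Theory and Applications*, vol. 2007, Article ID 64363, 2007.

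[6] Q.-Y. Liu, W.-Y. Zeng, and N.-J. Huang, "An iterative method for generalized equilibrium problems, fixed point problems and variational inequality problems," *Fixed Point Theory and Applications*, vol. 2009, Article ID 531308, 2009.

[7] T. Suzuki, "Strong convergence theorems for infinite families of nonexpansive mappings in general Banach spaces," *Fixed Point Theory and Applications*, vol. 2005, pp. 103–123, 2005.

[8] P. Giselsson and W. M. Moursi, "On compositions of special cases of Lipschitz continuous operators," arXiv:1912.13165.

[9] S. Bartz, M. N. Dao, and H. M. Phan, "Conical averagedness and convergence analysis of fixed point algorithms," arXiv:1910.14185.

[10] F. J. Aragón-Artacho and D. Torregrosa-Belén, "A direct proof of convergence of Davis–Yin splitting algorithm allowing larger stepsizes," arXiv:2108.01318.

[11] B. Abbas and H. Attouch, "Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator," arXiv:1403.6312.

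[12] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems," *Mathematical Programming*, vol. 53, pp. 99–110, 1992.

[13] Y. S. Xia, "Further results on global convergence and stability of globally projected dynamical systems," *Journal of Optimization Theory and Applications*, vol. 122, pp. 627–649, 2004.

[14] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, vol. 6, pp. 89–108, 1968.

[15] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, pp. 57–95, 2016.

[16] M. Santamaria, "Sharp convergence of extended Douglas–Rachford splitting with variable relaxation," arXiv:2611.29137.

[17] X. Huang, E. K. Ryu, and W. Yin, "Tight coefficients of averaged operators via scaled relative graph," *Journal of Mathematical Analysis and Applications*, vol. 490, Article ID 124211, 2020.

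[18] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[19] K. Shimoji and W. Takahashi, "Strong convergence to common fixed points of infinite nonexpansive mappings and applications," *Taiwanese Journal of Mathematics*, vol. 5, pp. 387–404, 2001.

[20] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[21] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.
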